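\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, mathtools, hyperref}
\usepackage[paper=a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\myx}{\bs{x}}
\newcommand{\myy}{\bs{y}}
\newcommand{\myY}{\bs{Y}}
\newcommand{\Irr}{\operatorname{Irr}}
\newcommand{\leqthree}{{\leqslant\!3}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myqed}{\hfill$\blacktriangle$}

\begin{document}

\title[A Kraft inequality for short tandem duplications]
{A Kraft Inequality for Non-Confusable Strings Under Tandem Duplications of Length at Most Three}
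\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{94A24, 94B25, 94B65, 68R15.}

\keywords{Tandem duplication, zero-error capacity, irreducible string,
Kraft inequality, context-free rewriting, DNA storage.}

\begin{abstract}
Kova\v{c}evi\'{c} proved that, over an alphabet of size $q \geqslant 3$, the
strings avoiding the patterns $aa$, $abab$, and $abcabc$ attain the zero-error
capacity of the channel that applies arbitrarily many tandem duplications of
length $\leqthree$. We give a short proof of this theorem. When a string is
written as the list of its substrings of lengths $2$ and $3$, each duplication
rewrites a single entry of the list. Rewriting the entries at random yields a
Kraft-type inequality for non-confusable descendants of a string, and the upper
bound on the capacity follows by summation. The same sum shows that, at block
length $n$, the above code is optimal within a factor $O(n)$ for $q = 3$, and
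within a constant factor for each fixed $q \geqslant 4$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A tandem duplication replaces a segment of a string by two consecutive copies of
that segment. Jain, Farnoud, Schwartz, and Bruck \cite{jain2} studied such
mutations as errors affecting data stored in the DNA of living organisms. They
showed that the strings with no repeats of length $\leqthree$, called
irreducible, form a code correcting any number of duplications of length
$\leqthree$. Chee, Chrisnata, Kiah, and Nguyen counted these strings
\cite{chee2}, and also characterized confusability and bounded the size of
optimal codes \cite{chee}. Kova\v{c}evi\'{c} \cite{kovacevic} then proved that,
for every alphabet size $q \geqslant 3$, no code has a higher asymptotic rate.
His is the only earlier proof that we know of. It examines the ways in which two
duplications can overlap, aligns the duplication histories of all codewords,
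sorts the codewords by the numbers of duplications producing them, and solves an
entropy maximization problem.

Our contribution is a proof of the same theorem (Theorem~\ref{thm:main}) that
needs none of these steps. We construct one random descendant of a string $\myx$
which, for each codeword $\myy$ descending from $\myx$, is also a descendant of
$\myy$ with probability at least $\rho^{-(|\myy|-|\myx|)}$, where
$\rho^{-1} + \rho^{-3} = 1$. These events are disjoint, so their probabilities
sum to at most $1$, and this gives the upper bound. It also sharpens the
subexponential gap left in \cite{kovacevic} between the irreducible strings and
an optimal code, to a linear factor for $q = 3$ and a constant factor for each
fixed $q \geqslant 4$. We quote only two earlier results, both of which are used
in \cite{kovacevic} as well: the uniqueness of roots, needed for the lower bound
alone, and the recurrence counting irreducible strings.

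Several of the ideas involved have earlier sources. The observation that the only
conflict is between duplicating $abc$ and duplicating its middle symbol, and the
use of a biased coin to decide such conflicts, come from
\cite[Sec.~3]{kovacevic}; the coin argument there is of the kind used for Tuza's
set-pair inequality \cite{tuza}. Bounding a zero-error code by means of a random
output goes back to Shannon \cite{shannon}. Bounded duplication is known to
generate context-free languages \cite{leupold, ito}, and we recall from that line
of work (cf.~\cite{leupold2}) the device of recoding a string by overlapping
blocks to make the rules context-free. What we add is a recoding in which only
the lengths $1$ and $3$ compete for an entry, so that the coins can be attached
to the nodes of a single derivation forest.

\subsection{The channel}

Throughout, $q \geqslant 3$ is fixed, $\A_q \defeq \{0, 1, \ldots, q-1\}$, and
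$|\myx|$ is the length of a string $\myx$ over $\A_q$. A \emph{duplication of
length $k$} turns a string $\bs{u}\,\bs{s}\,\bs{v}$ with $|\bs{s}| = k$ into
$\bs{u}\,\bs{s}\,\bs{s}\,\bs{v}$. We consider only $k \in \{1,2,3\}$. A
\emph{descendant} of $\myx$ is a string obtained from $\myx$ by finitely many
duplications, possibly none, and $D^*(\myx)$ is the set of all descendants. On
input $\myx$, the \emph{$(\leqthree)$-tandem-duplication channel} may output any
element of $D^*(\myx)$.

\subsection{Non-confusable strings and capacity}

Strings $\myx$ and $\myy$ are \emph{non-confusable} if
$D^*(\myx) \cap D^*(\myy) = \emptyset$. A \emph{zero-error code} is a set of
pairwise non-confusable strings, not necessarily of equal lengths. Let $M_q(n)$
be the largest size of a zero-error code contained in $\A_q^n$. The
\emph{zero-error capacity} of the channel is
$\limsup_{n \to \infty} \frac{1}{n} \log_2 M_q(n)$.

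\section{Irreducible strings and their number}
\label{sec:roots}

A string is \emph{irreducible} if it has no substring $\bs{s}\,\bs{s}$ with
$1 \leqslant |\bs{s}| \leqslant 3$. Write $\Irr_q(n)$ for the set of irreducible
strings in $\A_q^n$, and $I_q(n)$ for its size. Undoing duplications for as long
as possible shows that every string descends from an irreducible one, called its
\emph{root}. The two results we quote are the following.

\begin{itemize}
\item[(A)] \cite[Thms 24 and 27]{jain2}
Every string has only one root. Equivalently, distinct irreducible strings are
non-confusable.
\item[(B)] \cite[Prop.~2]{chee2}
For $n \geqslant 6$,
\[
  I_q(n) = (q-2) I_q(n-1) + (q-3) I_q(n-2) + (q-2) I_q(n-3) .
\]
\end{itemize}

Let $r$ be the positive solution of
\begin{equation}
\label{eq:r}
  (q-2)\, r^{-1} + (q-3)\, r^{-2} + (q-2)\, r^{-3} = 1 ,
\end{equation}
and let $\rho \approx 1.4656$ be its value for $q = 3$, so that
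\begin{equation}
\label{eq:rho}
  \rho^{-1} + \rho^{-3} = 1 .
\end{equation}
The left-hand side of \eqref{eq:r} decreases with $r$ and increases with $q$.
Hence $r \geqslant \rho$, with strict inequality for $q \geqslant 4$. Choose
$c_1, c_2 > 0$, depending only on $q$, such that
\begin{equation}
\label{eq:growth}
  c_1 r^n \leqslant I_q(n) \leqslant c_2 r^n
\end{equation}
for $1 \leqslant n \leqslant 5$. By (B), \eqref{eq:r}, and induction,
\eqref{eq:growth} then holds for all $n \geqslant 1$. In particular,
\[
  \iota_q \defeq \lim_{n \to \infty} \frac{1}{n} \log_2 I_q(n) = \log_2 r .
\]

\section{Non-confusable descendants of a string}
\label{sec:kraft}

In this section we bound the zero-error codes contained in a set $D^*(\myx)$
(Proposition~\ref{thm:kraft}). We first describe duplications in a form in which
their order does not matter.

Given a nonempty string $\myx = x_1 \cdots x_n$, put $x_0 = x_{n+1} = \#$, where
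$\# \notin \A_q$ is an end marker. The \emph{windows} of $\myx$ are the triples
centered at its symbols and the pairs of its adjacent symbols. List them from
left to right:
\[
  W(\myx) \defeq [x_0 x_1 x_2]\,[x_1 x_2]\,[x_1 x_2 x_3]\,[x_2 x_3] \cdots
                 [x_{n-1} x_n]\,[x_{n-1} x_n x_{n+1}] .
\]
The list determines $\myx$. Consider the following rules, each of which replaces
one entry of a list by several:
\begin{align}
  [abc] &\;\longrightarrow\; [abb]\,[bb]\,[bbc] , \tag{R1} \\
  [ab]  &\;\longrightarrow\; [ab]\,[aba]\,[ba]\,[bab]\,[ab] , \tag{R2} \\
  [abc] &\;\longrightarrow\; [abc]\,[bc]\,[bca]\,[ca]\,[cab]\,[ab]\,[abc] . \tag{R3}
\end{align}
Here $a, b, c \in \A_q$ need not be distinct, and in (R1) we also allow $a$ and
$c$ to be $\#$. Thus a triple without $\#$ admits the two rules (R1) and (R3),
and every other window admits exactly one rule.

\begin{lemma}
\label{thm:rules}
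For $k \in \{1,2,3\}$, the lists obtained by applying \textnormal{(R$k$)} to one
entry of $W(\myx)$ are exactly the lists $W(\myx')$, where $\myx'$ is obtained
from $\myx$ by one duplication of length $k$.
\end{lemma}
\begin{proof}
Match each duplication with the window centered at the same place as the
duplicated segment. This is a bijection between the duplications of length $k$
and the entries admitting (R$k$), so it remains to compare their effects.

For $k = 1$ or $3$, the duplication turns
$\#\myx\# = \bs{u}\,abc\,\bs{v}$ into $\bs{u}\,abbc\,\bs{v}$ or
$\bs{u}\,abcabc\,\bs{v}$. The prefix $\bs{u}\,ab$ and the suffix $bc\,\bs{v}$
survive, and they contain all the windows to the left and to the right of
$[abc]$. The windows between these two groups now form the right-hand side of
(R1) or (R3), respectively.

For $k = 2$, it turns $\#\myx\# = \bs{u}\,ab\,\bs{v}$ into
$\bs{u}\,abab\,\bs{v}$. The windows of the prefix $\bs{u}\,ab$ and of the suffix
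$ab\,\bs{v}$ survive, with $[ab]$ appearing in both groups, and
$[aba]\,[ba]\,[bab]$ lies between them. This is (R2).
\end{proof}

\begin{example}
\label{ex:012}
Applying (R1) or (R3) to the middle entry of the first list below gives the
second or the third list; the replacement is underlined.
\begin{align*}
  W(012)    &= [\#01]\,[01]\,[012]\,[12]\,[12\#] , \\
  W(0112)   &= [\#01]\,[01]\,\underline{[011]\,[11]\,[112]}\,[12]\,[12\#] , \\
  W(012012) &= [\#01]\,[01]\,\underline{[012]\,[12]\,[120]\,[20]\,[201]\,[01]\,[012]}\,[12]\,[12\#] .
\end{align*}
The strings $0112$ and $012012$ are non-confusable
\cite[Sec.~3]{kovacevic}, so by \eqref{eq:rho} they attain equality in the next
proposition.
\myqed
\end{example}

\begin{proposition}
\label{thm:kraft}
If $\myx$ is a nonempty string and $\C \subseteq D^*(\myx)$ is a finite
zero-error code, then
\begin{equation}
\label{eq:kraft}
  \sum_{\myy \in \C} \rho^{-(|\myy| - |\myx|)} \leqslant 1 .
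\end{equation}
\end{proposition}
\begin{proof}
Choose $d$ such that every codeword can be obtained from $\myx$ by at most $d$
duplications. Grow a random ordered forest whose generation $0$ is $W(\myx)$. At
each node of generations $0, \ldots, d-1$ apply a rule, and let the entries on
its right-hand side be the children of that node. Where (R1) and (R3) are both
admitted, choose between them by an independent coin toss, with probabilities
$\rho^{-1}$ and $\rho^{-3}$; elsewhere use the only admitted rule. Thus any rule
(R$k$) admitted at a node is chosen with probability at least $\rho^{-k}$. By
Lemma~\ref{thm:rules}, generation $d$ is the list $W(\myY)$ of a random string
$\myY$.

Fix $\myy \in \C$ and a sequence of $t \leqslant d$ duplications, of lengths
$k_1, \ldots, k_t$, leading from $\myx$ to $\myy$. By Lemma~\ref{thm:rules}, it
corresponds to $t$ rule applications leading from $W(\myx)$ to $W(\myy)$. Record
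these in a forest in the same way. They take place at distinct nodes
$v_1, \ldots, v_t$, where $v_i$ is in generation $0$ or is a child of an earlier
$v_j$; in particular, its generation is less than $d$. If the random forest makes
the same choices at $v_1, \ldots, v_{i-1}$, then it contains $v_i$, with the same
window, and it chooses (R$k_i$) there with conditional probability at least
$\rho^{-k_i}$. So it makes the same choices at all $t$ nodes with probability at
least $\rho^{-(k_1 + \cdots + k_t)} = \rho^{-(|\myy| - |\myx|)}$.

When this happens, carry out the rule applications of the random forest in a
different order: first those at $v_1, \ldots, v_t$, which produce $W(\myy)$, and
then the rest, parents before children. Each rule reads and replaces only one
entry, so the final list is still $W(\myY)$. By Lemma~\ref{thm:rules}, $\myY$ is
then a descendant of $\myy$. Hence
\[
  \Pr\{ \myY \in D^*(\myy) \} \geqslant \rho^{-(|\myy| - |\myx|)} .
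\]
The sets $D^*(\myy)$, $\myy \in \C$, are disjoint, and \eqref{eq:kraft} follows.
\end{proof}

\section{The zero-error capacity}
\label{sec:capacity}

\begin{theorem}
\label{thm:main}
For every $q \geqslant 3$ and $n \geqslant 1$,
\begin{equation}
\label{eq:main}
  I_q(n) \leqslant M_q(n) \leqslant \sum_{m=1}^{n} I_q(m)\, \rho^{\,n-m} .
\end{equation}
Consequently, $\frac{1}{n} \log_2 M_q(n) \to \iota_q$ as $n \to \infty$, and the
$(\leqthree)$-tandem-duplication channel over $\A_q$ has zero-error capacity
$\iota_q = \log_2 r$.
\end{theorem}
\begin{proof}
The lower bound is (A). For the upper bound, let $\C \subseteq \A_q^n$ be a
zero-error code. Each codeword descends from a string in $\Irr_q(m)$ for some
$1 \leqslant m \leqslant n$. By Proposition~\ref{thm:kraft}, at most $\rho^{n-m}$
codewords descend from any one such string. This proves \eqref{eq:main}. Since
$\rho \leqslant r$, \eqref{eq:growth} and \eqref{eq:main} give
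\[
  c_1 r^n \leqslant M_q(n) \leqslant c_2\, n\, r^n ,
\]
and the limit follows.
\end{proof}

\begin{remark}
The last display and \eqref{eq:growth} show that $M_q(n) = O(n\, I_q(n))$. For
$q \geqslant 4$ we have $\rho < r$, so the sum in \eqref{eq:main} is at most
$c_2 r^n / (1 - \rho/r)$, and $M_q(n) = O(I_q(n))$. The implied constants depend
only on $q$.
\myqed
\end{remark}

\section{Conclusion}

On lists of windows, duplications of length $\leqthree$ act as context-free
rules, and the only choice at an entry is between the lengths $1$ and $3$.
Deciding every such choice with the same biased coin gives a Kraft inequality
with base $\rho$. For $q \geqslant 3$, the number of irreducible strings grows at
least as fast as $\rho^n$, so adding non-confusable descendants cannot raise the
rate. We have not determined whether the factor $n$ is needed when $q = 3$, and
we make no claim about duplications of length greater than $3$.

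\end{document}
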